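\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{The Length of Multipole Expansions for\\ Asymptotically Smooth Convolution Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical kernel methods replace distant interactions by separable expansions. At accuracy $\varepsilon$ in dimension $d$, the Laplace kernel needs $O(\log^{d-1}(1/\varepsilon))$ terms, while general-purpose schemes use $O(\log^{d}(1/\varepsilon))$. We determine the optimal number of terms for every non-polynomial, translation-invariant, asymptotically smooth kernel in a fixed dimension $d\ge2$, taking the worst length scale between $\varepsilon$ and $1/\varepsilon$. Up to constant factors, and up to replacing $\varepsilon$ by a fixed power, it is $\log^{d-1}(1/\varepsilon)$ times the least order of a constant-coefficient differential equation with a solution $\varepsilon$-close to the kernel at that scale. This order is equivalent to the degree of rational approximation of the kernel's Fourier transform on dyadic shells. A converse to the fast multipole method follows: a kernel in this class has expansions of Laplace length if and only if it solves a constant-coefficient differential equation exactly. We also show that every exponent between $d-1$ and $d$ occurs, and we find the exponent for the Gaussian, Mat\'ern, rational quadratic and power kernels.
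\end{abstract}

\section{Introduction}

Tree codes, fast multipole methods and hierarchical matrices all rest on one approximation. When a source $y$ lies in a ball and a target $x$ lies well outside it, the kernel is replaced by a separable sum,
\begin{equation}\label{eq:lowrank}
K(x-y)\approx\sum_{i=1}^{\cP}U_i(x)V_i(y).
\end{equation}
The length $\cP$ governs the storage and the work spent on the far field. Write the target accuracy as $e^{-L}$. For the Laplace kernel in $\R^d$, the Fast Multipole Method (FMM) of \citet{gr} has $\cP=O(L^{d-1})$. Methods that use only the smoothness of the kernel have $\cP=O(L^d)$.

Both sizes appear in the Fast Kernel Transform (FKT) of \citet{fkt}. Its expansion of order $p$ for an isotropic kernel has $\binom{p+d}{d}$ terms. For some kernels a symbolic factorization shortens it to $O(p^{d-1})$ terms. Whether this happens depends on the kernel and the dimension: for $e^{-r}$ it is observed in odd dimensions only. Ryan et al.\ leave a rigorous description of the kernels best suited to their method as a direction for future work.

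The underlying question concerns all methods, since the failure of one expansion to compress does not rule out a different choice of $U_i$ and $V_i$. How short can \eqref{eq:lowrank} be for a given kernel, and which property of the kernel decides this?

\paragraph{Contribution}
We answer this question for non-polynomial, translation-invariant, asymptotically smooth kernels in any fixed dimension $d\ge2$. Isotropy is not assumed, and the functions $U_i,V_i$ are arbitrary. Let $\cP(L)$ be the optimal length, and let $\cQ(L)$ be the least order of a constant-coefficient partial differential equation (PDE) with a solution within $e^{-L}$ of $K$ on a dyadic shell. Both are maximized over length scales between $e^{-L}$ and $e^L$. Theorem~\ref{thm:main} states that, for large $L$,
\[
c\,L^{d-1}\cQ(cL)\le\cP(L)\le C\,L^{d-1}\cQ(CL).
\]
In this sense an approximate PDE is the only possible source of a saving of more than a constant factor over Taylor expansion. The same bounds hold with $\cQ$ replaced by a degree of rational approximation of $\widehat K$, which is often easy to estimate. We use this to characterize the kernels with $\cP(L)=O(L^{d-1})$ and to find the optimal order for the standard covariance functions.

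\section{Prior Work}

\paragraph{Upper Bounds}
Taylor expansion and polynomial interpolation give $O(L^d)$ terms for every asymptotically smooth kernel \citep{hackbusch,fd}. \citet{wld} study the dependence on dimension for radial kernels, and \citet{ap} improve the count for data on an algebraic variety. For Green's functions, the kernel-independent FMM places equivalent sources on a surface \citep{ybz}. The closest work to ours is that of \citet{flk}, who compress the Taylor expansion of a kernel satisfying a constant-coefficient elliptic PDE to $O(p^{d-1})$ terms. Our upper bound applies their count of independent derivatives to an approximating solution. The lower bound is the main new result.

\paragraph{Lower Bounds and Inverse Theorems}
\citet{ez} bound the rank of the Helmholtz kernel from below as the frequency grows at fixed accuracy. We consider non-oscillatory kernels as the accuracy grows. In one variable, Kronecker's theorem identifies finite-rank Hankel operators with rational symbols, and \citet{aak} relate their singular values to meromorphic approximation. \citet{power} treats exactly finite rank in several variables. Our blocks have infinite rank even for the Laplace kernel, so the PDE has to be recovered from a growth rate. We know of no earlier result that does this.

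\paragraph{Techniques}
Several ideas in the proof have earlier sources. \citet{sadullaev} studied rapid rational approximation in several variables through Hankel determinants along lines. \citet{gonchar} showed that rapid rational approximation forces single-valuedness, and Corollary~\ref{cor:branch} uses his argument. Lemma~\ref{lem:grid} adapts the dimension count of the bivariate low-degree test of \citet{ps}. The cutoff functions and the division by a polynomial along complex circles are standard in the theory of constant-coefficient equations \citep{hormander}.

\section{The Length of a Far-Field Expansion}

\subsection{Kernels and notation}

Fix $d\ge2$ and a distance parameter $\theta\in(0,1)$. Positive constants $c,C$ depend only on $K$, $d$ and $\theta$, and may change from line to line. Write $\br r=\max(r,1/r)$. A smooth function $K:\R^d\setminus\{0\}\to\C$ is \emph{asymptotically smooth} if, for some $C_0$ and some integer $\beta\ge1$,
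\begin{equation}\label{eq:smooth}
|\partial^\alpha K(x)|\le C_0^{|\alpha|+1}\,|\alpha|!\,|x|^{-|\alpha|}\br{|x|}^{\beta}
\qquad\text{for all $\alpha$ and all $x\neq0$.}
\end{equation}
We assume this throughout. By Cauchy's estimates, an isotropic kernel $g(|x|)$ qualifies if $g$ is holomorphic and bounded by $C\br{|r|}^\beta$ in a sector around the positive axis.

Let $\Pi_n$ be the complex polynomials of total degree at most $n$, and let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. Put $D=-i\nabla$.

Extend $K$ to a tempered distribution by $K[\varphi]=\int K\,(\varphi-\mathbf 1_{|x|\le1}T\varphi)\,dx$, where $T\varphi$ is the Taylor polynomial of $\varphi$ at $0$ of degree $\beta-1$. We call its Fourier transform $m=\widehat K$ the \emph{symbol}. It is analytic away from the origin (Lemma~\ref{lem:symbol}). Any other extension changes $m$ by a polynomial, which has no effect on the results below. We write
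\[
m_\xi(\omega)=m(\xi\omega),\qquad \Omega_R=\{R\le|x|\le2R\},\qquad X=\{\tfrac12\le|\omega|\le2\}.
\]

\subsection{Three measures of a kernel}

For $L\ge1$ we define three integers. In each definition the approximant may depend on the scale.
\begin{itemize}
\item The \emph{length} $\cP(L)$ is the least $\cP$ such that, for every $R\in[e^{-L},e^L]$, some expansion \eqref{eq:lowrank} has error at most $e^{-L}$ for all $x\in\Omega_R$ and $|y|\le\theta R$.
\item The \emph{differential order} $\cQ(L)$ is the least $q\ge1$ such that, for every $R\in[e^{-L},e^L]$, there are a nonzero $S\in\Pi_q$ and a continuous $u$ with $|K-u|\le e^{-L}$ on $\Omega_R$ and $S(D)u=0$ weakly in its interior.
\item The \emph{rational degree} $\cR(L)$ is the least $q\ge1$ such that, for every $\xi\in[e^{-L},e^L]$, there are $Q,E\in\Pi_q$ with $\|Q\|=1$ and $|Qm_\xi-E|\le e^{-L}$ on $X$.
\end{itemize}
For isotropic $K$, define $\cQ_\rad$ and $\cR_\rad$ by also requiring $S,u,Q,E$ to be radial. Then $S(D)$ is a polynomial in the Laplacian, and $u$ is a sum of radial Helmholtz solutions with complex wavenumbers, or a confluent limit of such sums.

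All these functions are nondecreasing in $L$. Polynomial approximation (Section~\ref{sec:prelim}) gives
\begin{equation}\label{eq:trivial}
\cQ(L),\ \cR(L),\ \cQ_\rad(L),\ \cR_\rad(L)\le CL.
\end{equation}
Measuring errors relative to a power of the scale would change $L$ by at most a constant factor.

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $K$ be asymptotically smooth and not a polynomial. Then for all $L\ge C$,
\begin{equation}\label{eq:main}
c\,L^{d-1}\cQ(cL)\le\cP(L)\le C\,L^{d-1}\cQ(CL).
\end{equation}
The same holds with $\cR$ in place of $\cQ$. If $K$ is isotropic, it also holds with $\cQ_\rad$ or $\cR_\rad$.
\end{theorem}

The theorem combines a general lower bound $\cP(L)\ge cL^{d-1}$ with the following cycle of inequalities. Both are proved in Appendix~\ref{sec:details}.

\begin{proposition}\label{prop:cycle}
For every asymptotically smooth $K$ and all integers $n\ge C$:
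\begin{enumerate}
\item[(a)] $\cR(n)\le C\,(1+n^{1-d}\,\cP(Cn))$;
\item[(b)] $\cQ(n)\le C\,\cR(Cn)$;
\item[(c)] $\cP(n)\le C\,n^{d-1}\cQ(Cn)$;
\item[(d)] if $K$ is isotropic, then $\cR_\rad(n)\le C\,\cR(Cn)$ and $\cQ_\rad(n)\le C\,\cR_\rad(Cn)$.
\end{enumerate}
\end{proposition}

Most of the work is in (a). Suppose that the length is about $qn^{d-1}$ with $q\ll n$. Among differential operators of order proportional to $n$, a subspace of codimension $O(qn^{d-1})$ then nearly annihilates $K$. Counting dimensions finds an element of order about $(qn^{d-1})^{1/d}$, which is unbounded even if $q$ is constant. We reach order $O(q)$ in four steps.
\begin{enumerate}
\item Each approximate annihilator is an approximate denominator for $m$, with a numerator of degree $n$.
\item One such denominator uses only $q+1$ consecutive degrees around a given frequency. It therefore gives an approximant with $q$ poles on most lines through that frequency. A determinant argument extends this to every line, with $2q$ poles.
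\item Along a fixed line, an approximant from a much higher frequency scale remains accurate at the original scale. Its numerator can then be truncated to degree $O(q)$, as in Liouville's theorem. Here we need every line, because a fixed line passes very close to the origin when viewed from a high frequency scale.
\item The approximants on axis-parallel lines are assembled into one of degree $O(q)$ in all variables.
\end{enumerate}

\section{Analysis}

\subsection{Kernels of Laplace Length}

\begin{theorem}[Converse to the FMM]\label{thm:rigid}
For an asymptotically smooth kernel in dimension $d\ge2$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\liminf_{L\to\infty}\cP(L)/L^{d-1}<\infty$.
\item[(ii)] $\cP(L)=O(L^{d-1})$.
\item[(iii)] $S(D)K=0$ on $\R^d\setminus\{0\}$ for some nonzero polynomial $S$.
\item[(iv)] The symbol $m$ agrees with a rational function on $\R^d\setminus\{0\}$.
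\end{enumerate}
If $K$ is isotropic, $S(D)$ can be taken to be a polynomial in the Laplacian.
\end{theorem}

\begin{proof}
Assume (i). By Proposition~\ref{prop:cycle}(a,b) and monotonicity, $\cQ$ is bounded. Take $R=1$, and let $S_L,u_L$ be as in the definition of $\cQ(L)$, with $\|S_L\|=1$. Along a subsequence $S_L\to S\ne0$, while $u_L\to K$ uniformly on $\Omega_1$. Hence $S(D)K=0$ inside $\Omega_1$. Since $K$ is analytic on the connected set $\R^d\setminus\{0\}$, (iii) follows. In the isotropic case, part (d) lets us take every $S_L$ radial.

If (iii) holds, then $\cQ$ is bounded, so part (c) gives (ii), which implies (i). Also, $S(D)K$ is then supported at the origin, so $Sm$ is a polynomial and (iv) holds.

Finally, if $p_2m=p_1$ away from the origin, then a power of $|\omega|^2$ annihilates the distribution $p_2m-p_1$. This gives (iii).
\end{proof}

\subsection{Kernels of Taylor Length}

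For isotropic $K$ write $m(\omega)=\mu(|\omega|^2)$, and let $s=\cR_\rad(L)$. Taking $\xi=1$ and using the polynomial inequality \eqref{eq:remez} of the appendix, we obtain univariate $Q,E$ of degree at most $s$ with
\begin{equation}\label{eq:uni}
c^s\le\|Q\|\le C^s,\qquad\|E\|\le C^s,\qquad|Q\mu-E|\le e^{-L}\ \text{ on }[\tfrac14,4].
\end{equation}
By Lemma~\ref{lem:prop} and the three-circles theorem, $|Q\mu-E|\le C^se^{-cL}$ near any fixed path from $1$ along which $\mu$ continues analytically. The constants depend on the path.

\begin{corollary}\label{cor:branch}
Let $K$ be isotropic and asymptotically smooth. If continuation along some closed path takes the germ of $\mu$ at $1$ to a different germ $\tilde\mu$, then $\cP(L)=\Theta(L^d)$.
\end{corollary}

\begin{proof}
Both $Q\mu-E$ and $Q\tilde\mu-E$ are bounded by $C^se^{-cL}$ near $1$. So is $Q$, on a fixed closed interval where $\mu\ne\tilde\mu$. By \eqref{eq:remez}, $c^s\le C^se^{-cL}$, so $s\ge cL$. Apply Theorem~\ref{thm:main} and \eqref{eq:trivial}.
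\end{proof}

\subsection{Intermediate Lengths}

\begin{corollary}\label{cor:inter}
For every $\gamma\in(0,1)$ there is an isotropic, asymptotically smooth kernel with $\cP(L)=\Theta(L^{d-1+\gamma})$.
\end{corollary}

\begin{proof}
Let $\mu(z)=\sum_{j\ge1}w_j/(z+\lambda_j)$, where $w_j=\exp(-j^{1/\gamma})$ and $\lambda_j=1+1/j$. The kernel is a summable combination of Yukawa kernels that satisfy \eqref{eq:smooth} uniformly. Truncating the series gives $\cR_\rad(L)\le CL^\gamma$.

Conversely, take $Q,E$ from \eqref{eq:uni}, and integrate $\overline{Q(\bar z)}\,(Q\mu-E)(z)$ around $|z+3/2|=1$. This gives
\[
\sum_jw_j|Q(-\lambda_j)|^2\le C^se^{-cL}.
\]
The first $s+1$ nodes are $(s+1)^{-2}$-separated, so Lagrange interpolation shows that $|Q(-\lambda_j)|\ge(Cs)^{-2s}$ at one of them. Thus $(s+1)^{1/\gamma}+Cs\log(2s)\ge cL$, and $s\ge cL^\gamma$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Limitations}

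The lower bound holds at some scale in $[e^{-L},e^L]$, and need not hold at a prescribed one. The Gaussian, for example, is entire and has shorter expansions at any fixed scale. The two sides of \eqref{eq:main} agree up to a constant factor when $\cQ(2L)\le C\cQ(L)$, as in all our examples. In general they agree only after rescaling $L$. We do not track the dependence of the constants on $d$.

The results concern full-dimensional source and target regions, and particular point sets can have smaller ranks. They bound the length of expansions, and give no lower bound on the running time of arbitrary summation algorithms. Kernels such as $\cos(r)/r$, which oscillate at all large scales, do not satisfy \eqref{eq:smooth}.

\section{Examples}

Table~\ref{tab:examples} gives the optimal order for common kernels. In each row but the last, the classical Fourier transform is either rational or branched. Rational symbols give $\Theta(L^{d-1})$ by Theorems~\ref{thm:main} and~\ref{thm:rigid}, and branched symbols give $\Theta(L^d)$ by Corollary~\ref{cor:branch}.

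\begin{table}[ht]
\caption{The length is $\Theta(L^{d-1})$ under the stated condition and $\Theta(L^d)$ otherwise. Symbols are given up to a constant factor and an additive polynomial. In the first row, a factor $\log z$ appears when $a-d\in\{0,2,4,\dots\}$. Here $\mathsf K$ is the modified Bessel function.}
\label{tab:examples}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Kernel & Symbol $\mu(z)$ & Condition\\
\midrule
$r^{-a}$, real $a\notin\{0,-2,-4,\dots\}$ & $z^{(a-d)/2}$ & $d-a\in\{2,4,6,\dots\}$\\
Mat\'ern, $\nu>0$ & $(1+z)^{-\nu-d/2}$ & $\nu+d/2$ an integer\\
$e^{-r}/r$ & $(1+z)^{-(d-1)/2}$ & $d$ odd\\
$re^{-r}$ & $(d-z)(1+z)^{-(d+3)/2}$ & $d$ odd\\
$(1+r^2)^{-a}$, $a>0$ & $z^{(2a-d)/4}\,\mathsf K_{a-d/2}(\sqrt z)$ & never\\
$e^{-r^2}$ & $e^{-z/4}$ & never\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

For the Gaussian, take $\xi=\sqrt L$, and let $Q,E$ have degree at most $s=\cR(L)$. On $3/2\le|\omega|\le2$ we have $|E|\le C^se^{-9L/16}$, and by \eqref{eq:remez} a bound of the same form holds on $X$. Hence $|Q|\le C^se^{-5L/16}$ on $1/2\le|\omega|\le1$. Since $\|Q\|=1$, this forces $s\ge cL$.

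The first four rows account for the parity pattern in Table~2 of \citet{fkt}. Where the FKT's compression fails for these kernels, every other separable expansion also needs $\Omega(L^d)$ terms at some scale.

That table also lists constant radial ranks for $e^{-1/r}$ and $e^{-1/r^2}$. These ranks cannot remain bounded as the truncation order grows. As $r\to0$, the ratio $\Delta^jK/K$ grows like $r^{-4j}$ and $r^{-6j}$ respectively, so no nonzero polynomial in $\Delta$ annihilates either kernel. Theorem~\ref{thm:rigid} gives $\cP(L)/L^{d-1}\to\infty$ for every $\theta$, whereas bounded radial ranks would give $\cP(L)=O(L^{d-1})$ for small $\theta$.

\section{Discussion and broader impacts}

For asymptotically smooth convolution kernels, Theorem~\ref{thm:main} reduces the search for short expansions to rational approximation of the symbol. In the isotropic case this is a problem in one variable. Fitting the kernel at each scale by a sum of Helmholtz solutions and expanding that sum is optimal in the sense of \eqref{eq:main}. The result also bears on the choice of a covariance model: among Mat\'ern kernels, those with integer $\nu+d/2$ save a factor of order $L$ in length, and no others do.

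Our argument does not give sharp constants. It also relies on the Fourier transform, and we do not know whether short expansions of a kernel $K(x,y)$ without translation invariance force an equation with variable coefficients.

\appendix
\section{Technical Details}\label{sec:details}

We first collect facts about polynomials and the symbol. We then prove the parts of Proposition~\ref{prop:cycle} in order, and finish with Theorem~\ref{thm:main}.

Each proof uses a large parameter $A$ and an integer $n\ge C_A$. Constants $C_A$ may depend on $A$, but $c$ and $C$ do not. A quantity is \emph{moderate} if its modulus is at most $C^n$, and \emph{negligible} if its modulus is at most $(CA^{-c})^n$. These bounds are always uniform in the scales, points and lines involved. The letter $\delta$ denotes a negligible positive number, which may change from line to line. A fixed positive power of a negligible quantity is negligible, and so is its product with a moderate one. A function is \emph{moderate near} a real set if it is holomorphic and moderate on a fixed complex neighborhood of that set. At the end of each part we fix $A$ so large that the final negligible error is at most $e^{-n}/2$.

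\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Polynomials}
Consider an equispaced tensor grid with $n+1$ nodes per side, spanning a cube whose side length is bounded below and which lies in a fixed bounded set. By the Lagrange formula, the interpolant of data bounded by $1$ has norm at most $C^n$.

The inequality of \citet{bg} states that $\sup_V|P|\le(4d|V|/|G|)^n\sup_G|P|$ for $P\in\Pi_n$, a convex body $V\subset\R^d$ and a measurable $G\subset V$ of positive measure. Combining the two facts, for $G$ inside a fixed cube,
\begin{equation}\label{eq:remez}
\|P\|\le(C/|G|)^n\sup_G|P|\qquad(P\in\Pi_n).
\end{equation}
Hence $|P|\ge(c\eta)^n\|P\|$ outside a subset of the cube of measure at most $\eta$. Applying this to two polynomials gives
\begin{equation}\label{eq:product}
\|P_1\|\,\|P_2\|\le C^n\|P_1P_2\|\qquad(P_1,P_2\in\Pi_n).
\end{equation}
These facts, and the following known lemma \citep[see][]{vessella}, hold in every dimension, including one.

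\begin{lemma}\label{lem:prop}
Let $U\subset\R^d$ be bounded, open and connected. Let $f$ be holomorphic with $|f|\le M$ on a complex neighborhood of $\overline U$, and let $|f|\le\epsilon$ on a subset of $U$ of measure at least $\eta$. Then $|f|\le CM^{1-c}\epsilon^c$ on a smaller complex neighborhood of $\overline U$. The constants and the smaller neighborhood depend only on $U$, $\eta$ and the original neighborhood.
\end{lemma}

\begin{proof}
We may assume $\epsilon<M$. Cover $\overline U$ by the cubes that meet it in a grid of small side $\tau$. In one of them $|f|\le\epsilon$ on a fraction at least $c\eta$. Within complex distance $3\sqrt d\,\tau$ of its center, the Taylor polynomial of degree $\nu-1$ has error at most $M(C_1\tau)^\nu$. Applying \eqref{eq:remez} after rescaling, we get
\[
|f|\le C_2^\nu\bigl(\epsilon+M(C_1\tau)^\nu\bigr)
\]
on that complex ball, with $C_1,C_2$ independent of $\tau$. Fix $\tau\le1/(2C_1C_2)$, and let $\nu$ be a small multiple of $\log(M/\epsilon)$, rounded up. This proves the bound on the ball, which contains the adjacent cubes. A bounded number of repetitions reaches every cube.
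\end{proof}

In particular, a function that is moderate near a shell, cube or interval, and negligible on a subset of measure at least $c$, is negligible on a complex neighborhood of the whole set.

\paragraph{Cutoffs and mollifiers}
A \emph{cutoff of order $\nu$} is a smooth $\chi:\R^d\to[0,1]$ that equals $1$ for $|x|\le1$, vanishes for $|x|\ge2$, and satisfies $|\partial^\alpha\chi|\le(C\nu)^{|\alpha|}$ for $|\alpha|\le\nu$. One exists for each $\nu$ \citep[Theorem 1.4.2]{hormander}.

To obtain \eqref{eq:trivial}, multiply $K(R\,\cdot)$ by a difference of two rescaled cutoffs of order $\nu$. Truncate its Fourier series at frequency $C\nu$, and replace each exponential by its Taylor polynomial of degree $C'\nu$. The error on $\Omega_1$ is at most $C\br R^\beta e^{-\nu}$, and the resulting polynomial is annihilated by a power of $\Delta$ of order $O(\nu)$. The same construction applies to $m_\xi$ by Lemma~\ref{lem:symbol}. Averaging over rotations gives the radial versions.

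Next let $\chi$ have order $n+1$, and let $G\in\Pi_n$ be the real polynomial with $\int PG\chi=P(0)$ for all $P\in\Pi_n$. By \eqref{eq:remez}, $c^n\|G\|^2\le\int G^2\chi=G(0)\le\|G\|$, so $\|G\|\le C^n$. Thus $\psi=G\chi$ satisfies
\begin{equation}\label{eq:psi}
|\partial^\alpha\psi|\le C^nn^{|\alpha|}\quad(|\alpha|\le n+1),\qquad|\widehat\psi(\omega)|\le C^n(1+|\omega|/n)^{-n}.
\end{equation}
Convolution with $\psi_h=h^{-d}\psi(\cdot/h)$ fixes $\Pi_n$. By Taylor's theorem and \eqref{eq:smooth},
\begin{equation}\label{eq:reproduce}
|(\psi_h*K-K)(x)|\le(Ch/|x|)^n\br{|x|}^\beta\qquad(h\le|x|/4).
\end{equation}

\paragraph{The symbol}
For a test function $\varphi$ supported in $|x|\le r$, the definition of the extension gives
\begin{equation}\label{eq:order}
|K[\varphi]|\le C\br r^{\beta+d}\|\varphi\|_{C^\beta}.
\end{equation}

\begin{lemma}\label{lem:symbol}
Each fixed compact subset of $\R^d\setminus\{0\}$ has a complex neighborhood on which, for every $\xi>0$, the function $m_\xi$ is holomorphic and bounded by $C\br\xi^C$.
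\end{lemma}

\begin{proof}
It suffices to show that $|\partial^\alpha m_\xi|\le C^{|\alpha|+1}|\alpha|!\br\xi^C$ on compact subsets of $\R^d\setminus\{0\}$. Take $\chi$ of order $\nu=|\alpha|+\beta+d+1$, and write $K=\chi(\xi x)K+(1-\chi(\xi x))K$.

The transform of the first part at $\xi\omega$ is entire in $\omega$. By \eqref{eq:order} it is at most $C\nu^\beta\br\xi^C$ on bounded subsets of $\C^d$, and Cauchy's estimates apply.

Applying $\omega_i^\nu\partial_\omega^\alpha$ to the transform of the second part gives, up to a unimodular factor, the transform of $\xi^{-d}\partial_i^\nu[x^\alpha(1-\chi(x))K(x/\xi)]$. This function vanishes for $|x|\le1$ and is at most $(C\nu)^\nu\br\xi^C|x|^{-d-1}$. Integrate, and choose $i$ with $|\omega_i|\ge|\omega|/\sqrt d$.
\end{proof}

\subsection{From short expansions to rational approximation}

In this section $k=\lfloor n/A\rfloor$. Note that $A^k\le e^n$ is moderate.

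\begin{lemma}\label{lem:pade}
For each $\xi$ with $\br\xi\le e^{2n}$ there is a subspace $W\subset\Pi_k$ of codimension at most $C_A\cP(n\log A)$ with the following property. For every $P\in W$ with $\|P\|=1$ there is $E\in\Pi_n$ of moderate norm such that $Pm_\xi-E$ is negligible on $X$.
\end{lemma}

\begin{proof}
Put $a=k/\xi$, $b=An/\xi$ and $h=a/A$. For $a\le|x|\le2b$, let $T_x$ be the Taylor polynomial of degree $n$ at $0$ of $y\mapsto K(x-hy)$. By \eqref{eq:smooth} its error on $[-1,1]^d$ is negligible.

Cover this range of $x$ by $C_A$ shells $\Omega_R$ with $a\le R\le2b$. Each has $\br R\le e^{3n}$ and $h\sqrt d\le\theta R$, so each carries an expansion with $\cP(n\log A)$ terms and error $A^{-n}$ that is valid at the sources $hy$. Interpolate all the functions $V_i(hy)$ on the equispaced grid in $[-1,1]^d$ with $n+1$ nodes per side. The interpolants span a space $\mathcal V$ of dimension at most $C_A\cP(n\log A)$. Since interpolation fixes $T_x$, every $T_x$ is within a negligible distance of $\mathcal V$ in the norm $\|\cdot\|$.

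For $P\in\Pi_k$ define $\ell_P(T)=[P(-D/(\xi h))T](0)$. Then $\ell_P(T_x)=P(D/\xi)K(x)$. Since $\xi h=k/A$ and $\alpha!\le k^{|\alpha|}$ for $|\alpha|\le k$, we also have $|\ell_P(T)|\le A^k\|P\|\|T\|$. Let $W$ consist of the $P$ for which $\ell_P$ vanishes on $\mathcal V$. For $P\in W$ of norm one, $G=P(D/\xi)K$ is then negligible on $a\le|x|\le2b$.

Take cutoffs $\chi_1,\chi_2$ of orders $k+\beta$ and $n$, and split the distribution $G$ as
\[
G=\chi_1(x/a)G+\bigl(\chi_2(x/b)-\chi_1(x/a)\bigr)G+\bigl(1-\chi_2(x/b)\bigr)G=G_1+G_2+G_3.
\]
We estimate the three contributions to $\widehat G(\xi\omega)=P(\omega)m_\xi(\omega)$.

The function $G_2$ is negligible and its support has moderate volume, so its transform is negligible.

The function $G_3$ is supported where $\xi|x|\ge An$. There \eqref{eq:smooth} gives $|\partial_i^nG_3|\le C^n(n/|x|)^n\br{|x|}^\beta$. Hence $|\widehat G_3(\xi\omega)|\le C^n(n/(b\xi))^n=(C/A)^n$ for $\omega\in X$.

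Finally, $\widehat G_1(\xi\omega)=K\bigl[P(-D/\xi)(\chi_1(x/a)e^{-i\xi\omega\cdot x})\bigr]$ is entire in $\omega$. On the polydisc $|\omega_i|\le A$, each factor $D/\xi$ costs at most $CA$, and the exponential is at most $e^{2\sqrt dAk}\le C^n$. By \eqref{eq:order} the function is moderate there. By Cauchy's estimates, its Taylor polynomial $E$ of degree $n$ has moderate norm and negligible error on $X$.
\end{proof}

Now set
\begin{equation}\label{eq:q}
q=\bigl\lceil C_A\bigl(1+n^{1-d}\cP(n\log A)\bigr)\bigr\rceil
\end{equation}
with $C_A$ sufficiently large. If $q>k/2$, part (a) follows from \eqref{eq:trivial}. In Lemmas~\ref{lem:line} and~\ref{lem:short} we therefore assume $q\le k/2$.

\begin{lemma}\label{lem:line}
Let $\br\xi\le e^{2n}$, let $\omega_0\in\R^d$ be a unit vector, and let $\sigma\in[-1,1]^d$. There are univariate polynomials $Q,E$ of degrees at most $2q$ and $2n$, with $\|Q\|=1$ and $\|E\|$ moderate, such that $Q(t)m_\xi(\omega_0+t\sigma)-E(t)$ is negligible for $|t|\le c$.
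\end{lemma}

\begin{proof}
The monomials $(\omega-\omega_0)^\alpha$ with $k-q\le|\alpha|\le k$ span a space of dimension at least $cqk^{d-1}$. By \eqref{eq:q} this exceeds the codimension of $W$. So the space contains some $P\in W$ of norm one, and
\[
P(\omega_0+t\sigma)=t^{k-q}Q_\sigma(t),\qquad\deg Q_\sigma\le q.
\]
Since $Q_\sigma(1)=P(\omega_0+\sigma)$, inequality \eqref{eq:remez} gives $\|Q_\sigma\|\ge c^n$ for all $\sigma$ in a set $G\subset[-1,1]^d$ of measure at least one.

Write $f_\sigma(t)=m_\xi(\omega_0+t\sigma)=\sum_i\mu_i(\sigma)t^i$. Each $\mu_i$ is a homogeneous polynomial of degree $i$, bounded by $C^{n+i}$ on the cube by Lemma~\ref{lem:symbol}. By Lemma~\ref{lem:prop}, the error in Lemma~\ref{lem:pade} is negligible on a complex neighborhood of $\omega_0$. The numerator there has degree at most $n$. So, for every $i>n$, the coefficient of $t^i$ in $Q_\sigma f_\sigma$ is at most $\delta C^i$.

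Consider the matrix with infinitely many rows
\[
H_\rho(\sigma)=\bigl(\rho^i\mu_{i-j}(\sigma)\bigr)_{i>2n,\ 0\le j\le2q}.
\]
It maps the coefficients of a polynomial $Q$ to the weighted Taylor coefficients of $Qf_\sigma$ beyond degree $2n$. For a small constant $\rho$, its norm as a map into $\ell^2$ is moderate.

Let $\sigma\in G$. If $Q=Q_\sigma F$ has Euclidean coefficient norm one and $\deg F\le q$, then $\|F\|$ is moderate by \eqref{eq:product}. Hence $H_\rho(\sigma)Q$ is negligible. Thus $q+1$ of the $2q+1$ singular values are negligible and the rest are moderate. Their product is at most $\delta^{2q+1}$ for a negligible $\delta$, which we now keep fixed. By the Cauchy--Binet formula, this also bounds every maximal minor.

The minor on rows $i_0<\dots<i_{2q}$ is a polynomial in $\sigma$ of degree at most $I=i_0+\dots+i_{2q}$. By \eqref{eq:remez} it is at most $C_1^I\delta^{2q+1}$ on the whole cube. Put $\rho'=\rho/(2C_1)$. The corresponding minor of $H=H_{\rho'}(\sigma)$ is at most $2^{-I}\delta^{2q+1}$. A second use of Cauchy--Binet gives, for every $\sigma$ in the cube,
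\[
\det(H^*H)\le\delta^{2(2q+1)}\Bigl(\sum_{i>2n}4^{-i}\Bigr)^{2q+1}\le\delta^{2(2q+1)}.
\]
So the least singular value of $H$ is at most $\delta$. Let $Q$ be a corresponding right singular vector, scaled so that $\|Q\|=1$, and let $E$ be the Taylor polynomial of $Qf_\sigma$ of degree $2n$. Then $|Qf_\sigma-E|\le\delta$ for $|t|\le\rho'/2$.
\end{proof}

The next lemma compares approximants across scales. The loss per scale depends only on the degree of the denominators.

\begin{lemma}\label{lem:persist}
Let $Y$ be either $X\subset\R^d$ or $[1/2,2]\subset\R$, and let $s,J\le n$. Suppose that, for $0\le j\le J$, the function $f_j=f(2^{-j}\cdot)$ is moderate near $Y$, and that $Q_jf_j-E_j$ is negligible on $Y$ for some $Q_j\in\Pi_s$ of norm one and some $E_j\in\Pi_{2n}$. Then
\[
|Q_0f-E_0|\le\delta\,2^{4sj}\quad\text{on }2^{-j}Y\qquad(0\le j\le J),
\]
where $\delta$ is negligible uniformly in $s$ and $J$.
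\end{lemma}

\begin{proof}
By \eqref{eq:remez}, each $\|E_j\|$ is moderate. Since $f_j(\omega)=f_{j+1}(2\omega)$, the polynomial
\[
F_j(\omega)=Q_j(\omega)E_{j+1}(2\omega)-Q_{j+1}(2\omega)E_j(\omega)
\]
is negligible on $Y\cap\frac12Y$. By \eqref{eq:remez} it is negligible on all of $|\omega|\le2$.

Fix $j$. For $\omega\in Y$ and $0\le i\le j$, put $z_i=2^{i-j}\omega$. Wherever the denominators are nonzero, telescoping gives
\[
f(z_0)-\frac{E_0(z_0)}{Q_0(z_0)}=\frac{(Q_jf_j-E_j)(\omega)}{Q_j(\omega)}+\sum_{i<j}\frac{F_i(z_i)}{Q_i(z_i)Q_{i+1}(z_{i+1})}.
\]
As a polynomial in $\omega$, $Q_i(z_i)$ has norm at least $2^{-sj}$. By \eqref{eq:remez} its modulus is at least $(c4^{-j})^s$ outside a set of measure $|Y|/(2j+2)$. These $j+1$ lower bounds hold together on at least half of $Y$, and there $|(Q_0f-E_0)(2^{-j}\omega)|\le\delta2^{4sj}$. This function of $\omega$ is moderate near $Y$. Lemma~\ref{lem:prop} extends the bound to $Y$, with a new negligible $\delta$.
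\end{proof}

\begin{lemma}\label{lem:short}
Let $\br\xi\le e^n$, and let $\ell$ be an axis-parallel segment joining opposite faces of $[1,2]^d$. There are polynomials $Q_\ell,E_\ell$ of degree at most $4q$ in the coordinate along $\ell$, with $\|Q_\ell\|=1$, such that $Q_\ell m_\xi-E_\ell$ is negligible on $\ell$.
\end{lemma}

\begin{proof}
Say $\ell$ is parallel to $e_d$, and let $g(t)=m_\xi(\omega',t)$ with $\omega'\in[1,2]^{d-1}$. For $0\le j\le n$, write $(2^{-j}\omega',1)=\lambda\omega_0$ with $|\omega_0|=1$ and $1\le\lambda\le2\sqrt d$. Then
\[
g(2^jt)=m_{2^j\lambda\xi}\bigl(\omega_0+(t-1)e_d/\lambda\bigr).
\]
This function is moderate near $[1/2,2]$. Lemmas~\ref{lem:line} and~\ref{lem:prop} give it an approximant with negligible error on that interval, with denominator degree at most $s=2q$ and numerator degree at most $2n$. The shift from $t-1$ to $t$ changes norms by moderate factors only.

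For any $J\le n$, apply Lemma~\ref{lem:persist} to $f(t)=g(2^Jt)$. With constants $C$ and $c_1\le1$ that do not depend on $J$,
\[
|Q_0(2^{-J}t)g(t)-E_0(2^{-J}t)|\le C^nA^{-c_1n}2^{4sJ}\qquad(1\le t\le2).
\]
Deleting the terms of degree above $2s$ from $E_0(2^{-J}t)$ changes it by at most $C^n2^{-2sJ}$. The norm of $Q_0(2^{-J}\cdot)$ is at least $2^{-sJ}$. After dividing by this norm, the error is at most
\[
C^n\bigl(A^{-c_1n}2^{5sJ}+2^{-sJ}\bigr).
\]
Choose $J=\lfloor c_1n\log_2A/(6s)\rfloor$. By \eqref{eq:q} we have $s\ge\log_2A$, so $J\le n$. Since $2^s$ is moderate, the error is at most $C^nA^{-c_1n/6}$.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $f$ be moderate near $[1,2]^d$, and let $1\le s\le n$. Suppose that on every axis-parallel segment $\ell$ joining opposite faces, $Q_\ell f-E_\ell$ is negligible for some $Q_\ell,E_\ell$ of degree at most $s$ with $\|Q_\ell\|=1$. Then $Qf-E$ is negligible on $[1,2]^d$ for some $Q,E\in\Pi_{Cs}$ with $\|Q\|=1$ and $\|E\|$ moderate.
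\end{lemma}

\begin{proof}
Let $b=2^dds$. Let $Z$ consist of $b+2s+1$ equispaced points spanning $[1,2]$, and let $Z'$ be the first $b+s+1$ of them. We seek $Q$, of degree at most $b$ in each variable, whose restriction to each axis-parallel line $\ell$ of the grid $Z^d$ is divisible by $Q_\ell$. This imposes at most
\[
ds(b+2s+1)^{d-1}\le ds\,2^{d-1}(b+1)^{d-1}<(b+1)^d
\]
linear conditions, so there is a solution of norm one. On a grid line write $Q=F_\ell Q_\ell$. By \eqref{eq:product}, $\|F_\ell\|$ is moderate. So on this line $Qf$ differs negligibly from $F_\ell E_\ell$, which has degree at most $b+s$.

Let $E$ be the tensor interpolant of $Qf$ on $(Z')^d$, and put $g=Qf-E$. Then $\|E\|$ is moderate, and $g$ vanishes on $(Z')^d$. On each grid line, $g$ differs negligibly from a polynomial of degree at most $b+s$. Therefore, if $g$ is negligible at the nodes $Z'$ of such a line, it is negligible at all its nodes. Applying this in each coordinate in turn shows that $g$ is negligible on $Z^d$.

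Now let $\ell$ be any axis-parallel segment on which $g$ is negligible at the nodes $Z$. On $\ell$,
\[
QE_\ell-Q_\ell E=Q_\ell g-Q(Q_\ell f-E_\ell)
\]
is a polynomial of degree at most $b+2s$. It is negligible at the nodes, hence on $\ell$. So $Q_\ell g$ is negligible on $\ell$. By \eqref{eq:remez}, $g$ is negligible on half of $\ell$, and by Lemma~\ref{lem:prop} on all of it. This passes from $[1,2]^i\times Z^{d-i}$ to $[1,2]^{i+1}\times Z^{d-i-1}$, and $d$ such steps finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}(a)]
Let $\br\xi\le e^n$. Lemmas~\ref{lem:short} and~\ref{lem:grid} give $Q,E\in\Pi_{Cq}$ with $\|Q\|=1$ and $Qm_\xi-E$ negligible on $[1,2]^d$. Apply Lemma~\ref{lem:prop} on $\{1/4<|\omega|<3d\}$, which is connected because $d\ge2$. The error is then negligible on $X$. For a large fixed $A$ this gives $\cR(n)\le Cq$, with $q$ as in \eqref{eq:q}.
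\end{proof}

\subsection{From rational approximation to a differential equation}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}(b)]
Let $s=\cR(n\log A)+C_A$, with $C_A$ a large integer. By \eqref{eq:trivial} we may assume $s\le n/A$, so that $A^s$ is moderate. Fix $R$ with $\br R\le e^n$. Let $h=\tau R$, where the constant $\tau\le1/4$ is independent of $A$ and so small that \eqref{eq:reproduce} gives $|\psi_h*K-K|\le e^{-n}/2$ on $\Omega_R$. Put $\xi=An/h$.

\emph{An approximant at all frequencies.}
The definition of $\cR$ lets us apply Lemma~\ref{lem:persist} to $f=m_\xi$ with $J=n$. We obtain $Q,E\in\Pi_s$, with $\|Q\|=1$ and $\|E\|$ moderate, such that
\[
|Qm_\xi-E|\le\delta|\omega|^{-4s}\qquad(2^{-n}\le|\omega|\le2).
\]
For $0<|\omega|<2^{-n}$, the left side is at most $C^n|\omega|^{-C}$ by Lemma~\ref{lem:symbol}. The same inequality therefore holds there, because $4s-C\ge\log_2A$.

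Let $S=|\omega|^{4s}Q$ and $T=|\omega|^{4s}E$. These lie in $\Pi_{5s}$, and $\|S\|\ge c^n$ by \eqref{eq:product}. The function $Sm_\xi-T$ is negligible for $0<|\omega|\le1$, and is at most $C^n|\omega|^{6s}$ for $|\omega|\ge1$.

As a distribution, $Sm_\xi-T$ has no additional part at the origin. Indeed, a fixed power of $|\omega|^2$ times $m$ differs from a locally bounded function by a distribution supported at $0$, and a further fixed power annihilates that distribution.

Put $\phi(\omega)=\widehat\psi(An\omega)\,(Sm_\xi-T)(\omega)$. By \eqref{eq:psi}, the first factor is moderate everywhere and is at most $C^n(A|\omega|)^{-n}$ for $|\omega|\ge1$. Hence $|\phi(\omega)|\le\delta(1+|\omega|)^{6s-n}$. Fourier inversion gives
\begin{equation}\label{eq:residual}
S(D/\xi)(\psi_h*K)-T(D/\xi)\psi_h=\Bigl(\frac{\xi}{2\pi}\Bigr)^d\int\phi(\omega)e^{i\xi\omega\cdot x}\,d\omega.
\end{equation}
The second term on the left vanishes for $|x|>R/2$.

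\emph{Removing the residual.}
For real $\omega$, the polynomial $\sigma\mapsto S(\omega+\sigma/A)$ has norm at least $\|S\|(A(1+|\omega|))^{-5s}$. By \eqref{eq:remez} there is $\sigma\in[-1,1]^d$ for which $p(z)=S(\omega+z\sigma/A)$ satisfies $\|p\|\ge|p(1)|\ge c^n(1+|\omega|)^{-5s}$.

Factor $p=\kappa\prod(z-z_i)$, and let $p^*(r)=|\kappa|\prod(r-|z_i|)$. Then $\|p^*\|\ge\|p\|$ and $|p(z)|\ge|p^*(|z|)|$. Applying \eqref{eq:remez} to $p^*$ on $[0,1]$ gives a radius $r\le1$ on whose circle $|p|\ge c^n\|p\|$. Replacing $\sigma$ by $r\sigma$, we have found $\sigma(\omega)\in[-1,1]^d$ with
\[
|S(\zeta)|>c^n(1+|\omega|)^{-5s}\qquad\text{for }\zeta=\omega+e^{it}\sigma(\omega)/A,\quad0\le t\le2\pi.
\]
For fixed $\sigma$ this condition is open in $\omega$, so we can choose $\sigma(\omega)$ measurably. Define
\[
v(x)=\Bigl(\frac{\xi}{2\pi}\Bigr)^d\int\phi(\omega)\,\frac1{2\pi}\int_0^{2\pi}\frac{e^{i\xi\zeta\cdot x}}{S(\zeta)}\,dt\,d\omega.
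\]
For $|x|\le2R$ the exponential is at most $e^{2\sqrt d\,n/\tau}$, which is moderate. Since $16s+d+1\le n$, the function $v$ is negligible there, and it may be differentiated $5s$ times under the integral. By the mean value property, $S(D/\xi)v$ equals the right side of \eqref{eq:residual}.

Thus $u=\psi_h*K-v$ solves $S(D/\xi)u=0$ inside $\Omega_R$. For a large fixed $A$ we have $|K-u|\le e^{-n}$ on $\Omega_R$. Hence $\cQ(n)\le5s$.
\end{proof}

\subsection{From a differential equation to short expansions}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}(c)]
Let $q=\cQ(n\log A)$, $\br R\le e^n$ and $h=R/A$. Partition $\Omega_R$ and the ball $|y|\le\theta R$ into $C_A$ pieces of diameter at most $h/A$. It suffices to treat one pair of pieces, since the expansions can be multiplied by indicator functions and added.

Choose points $x_0,y_0$ in the two pieces, and put $z_0=x_0-y_0$ and $R'=2|z_0|/3$. Then $cR\le R'\le2R$, and $z_0$ is at distance $R'/2$ from the boundary of $\Omega_{R'}$. Take a nonzero $S\in\Pi_q$ and a solution of $S(D)u=0$ with $|K-u|\le A^{-n}$ on $\Omega_{R'}$.

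On the ball $|z-z_0|\le h$, the function $w=\psi_h*u$ solves the same equation. By \eqref{eq:psi} and \eqref{eq:reproduce}, $w-K$ is negligible there, and $|\partial^\alpha w|\le C^n(n/h)^{|\alpha|}$ for $|\alpha|\le n+1$. By Taylor's theorem, $K(x-y)$ differs negligibly on our pair of pieces from
\[
\sum_{|\alpha|\le n}\partial^\alpha w(x-y_0)\,\frac{(y_0-y)^\alpha}{\alpha!}.
\]
Every polynomial multiple of $S(D)$ annihilates $w$. So the functions $\partial^\alpha w$ in this sum span a space of dimension at most $\dim\Pi_n-\dim\Pi_{n-q}\le Cqn^{d-1}$, where $\Pi_j=\{0\}$ for $j<0$. Rewriting the sum in a basis of that space gives the required expansion.
\end{proof}

\subsection{Isotropic kernels}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}(d)]
The symbol is radial. Let $s=\cR(n\log A)$. By \eqref{eq:trivial} we may assume $s\le n$. For $\br\xi\le e^n$, take $Q,E\in\Pi_s$ with $\|Q\|=1$ and $Qm_\xi-E$ negligible on $X$.

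By \eqref{eq:remez} there is $\eta\in\R^{d-1}$ with $1/2\le|\eta|\le1$ and $\|Q(\eta,\cdot)\|\ge c^n$. Let $\tilde Q(t)=Q(\eta,t)Q(\eta,-t)$, and let $\tilde E(t)$ be the even part of $E(\eta,t)Q(\eta,-t)$. Since $m_\xi(\eta,t)$ is even in $t$, the function $\tilde Q(t)m_\xi(\eta,t)-\tilde E(t)$ is negligible for $|t|\le1$. By \eqref{eq:remez} and \eqref{eq:product}, $\sup_{|t|\le1}|\tilde Q|\ge c^n$.

Substitute $t^2=|\omega|^2-|\eta|^2$ in these two even polynomials. We obtain radial polynomials in $\Pi_{2s}$ of moderate norm, and the denominator has norm at least $c^n$. The error is negligible on the shell $|\eta|^2\le|\omega|^2\le|\eta|^2+1$, and hence on $X$ by Lemma~\ref{lem:prop}. Normalizing gives $\cR_\rad(n)\le2s$.

For the second inequality, run the proof of (b) with radial approximants. Then $S$ is radial, and averaging $u$ over rotations preserves both the equation and the error bound.
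\end{proof}

\subsection{Proof of the main theorem}

\begin{lemma}\label{lem:floor}
If $K$ is asymptotically smooth and not a polynomial, then $\cP(L)\ge cL^{d-1}$ for all $L\ge C$.
\end{lemma}

\begin{proof}
There is nothing to prove if $\cP(L)/L^{d-1}\to\infty$. Otherwise Theorem~\ref{thm:rigid}, whose proof uses only Proposition~\ref{prop:cycle}, gives coprime polynomials with $p_2m=p_1$ on $\R^d\setminus\{0\}$. If $p_2$ were constant, $m$ would be a polynomial plus a distribution supported at the origin, and $K$ would be a polynomial away from the origin. So $p_2$ is not constant.

By coprimality, the hypersurface $\{p_2=0\}\subset\C^d$ has a regular point at which $p_1\ne0$. It therefore contains a graph $\Gamma$, over a closed complex ball in $d-1$ of the coordinates, on which $|p_1|\ge c$.

Apply Lemma~\ref{lem:pade} with $\xi=1$, and let $P\in W$ have norm one. The polynomial $Pp_1-Ep_2$ is negligible on $X$, and by \eqref{eq:remez} also on $\Gamma$. Hence $P$ is negligible on $\Gamma$.

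If $P$ depended only on those $d-1$ coordinates, then \eqref{eq:remez}, applied on a translate of a real cube inside the ball, would give $\sup_\Gamma|P|\ge c^n$. For a large fixed $A$ this is impossible. So $W$ meets a subspace of dimension at least $ck^{d-1}$ only in zero, and $C_A\cP(n\log A)\ge ck^{d-1}$ for all large $n$. Monotonicity of $\cP$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:floor} and Proposition~\ref{prop:cycle}(a) give $n^{d-1}\cR(n)\le C\,\cP(Cn)$. By (b) and (d), the same bound holds for $\cQ$ and, in the isotropic case, for $\cR_\rad$ and $\cQ_\rad$. Taking $n=\lceil cL\rceil$ and using monotonicity gives all the lower bounds.

Part (c) gives the upper bound for $\cQ$, and (b) then gives it for $\cR$. The radial upper bounds follow from $\cQ\le\cQ_\rad$ and $\cR\le\cR_\rad$.
\end{proof}

\end{document}
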